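# Universal Multi-Task Kernels by Error Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Caponnetto, Micchelli, Pontil and Ying states that, on every compact set of inputs, the sections of a multi-task kernel and its features generate the same closed space of continuous vector-valued functions. We prove it with one elementary inequality. Wherever the current approximation is in error, we add the kernel section whose coefficient is that error. Expanding a square shows that this can happen only finitely often. The proof uses no duality, measures, orthogonal projections or reproducing kernel Hilbert spaces, and it gives a sharp bound on the number of sections. The same procedure yields the characterization of universality by vector measures, without the Dinculeanu-Singer theorem.

**Keywords.** Multi-task kernels, universal approximation, feature maps, error correction, vector measures.

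## 1. Introduction

Kernel methods for learning several tasks at once produce finite sums of sections $K(\cdot,x)y$, where the values of the kernel $K$ are operators on a Hilbert space $\mathcal Y$ of outputs. It is therefore important to know when $K$ is *universal*, that is, when such sums approximate all continuous targets uniformly on compact sets. For scalar kernels this question was studied by Steinwart (2001) and Micchelli et al. (2006).

The multi-task case was treated by Caponnetto et al. (2008). Their main result, Theorem 4, says that the sections of $K$ approximate exactly the same functions as its features. Their Theorem 11 adds two equivalent criteria for universality in terms of vector measures. They give two proofs of Theorem 4, both based on the Hahn-Banach theorem. One passes to a scalar kernel by means of the weakly compact unit ball of $\mathcal Y$. The other uses the Dinculeanu-Singer description of the dual of a space of continuous vector-valued functions.

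The simplest earlier treatment known to us comes from Carmeli et al. (2010). Theorem 4 can be read off from their Propositions 1 and 2, which rest on an orthogonal decomposition of the feature space; for scalar kernels see also Steinwart and Christmann (2008, Theorem 4.21). They also simplify a version of Theorem 11, for second countable locally compact input spaces and separable $\mathcal Y$. That argument still goes through the Dinculeanu-Singer theorem, a short proof of which is due to Hensgen (1996).

Here we remove the orthogonal decomposition from the first theorem and the description of the dual space from the second, with no additional hypotheses. Both are replaced by one error correction procedure. When the procedure stops, it has produced an approximation. When it runs forever, the average of its corrections produces an annihilating measure.

The procedure itself is classical. It is the rule of Widrow and Hoff (1960), in the kernel form which goes back to Aizerman et al. (1964); Griebel and Oswald (2023) analyze a vector-valued version. Our inequality is the noise-free form of the estimate used by Cesa-Bianchi et al. (1993), and counting corrections is the idea of the perceptron theorem (Novikoff, 1962). Selecting points of large error is standard in greedy kernel interpolation, where uniform error bounds of order $m^{-1/2}$ with $m$ sections are known (Wenzel et al., 2021). Averaging the updates of a perceptron to certify infeasibility is also familiar (see e.g. Ramdas and Peña, 2016). Our contribution is the observation that these ideas prove both universality theorems.

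Section 2 fixes notation and defines the procedure. Section 3 proves the main theorem and compares the proof with the projection argument. Section 4 treats vector measures, and Section 5 gives two examples.

## 2. Kernels, Features and Corrections

Let $\mathcal X$ be a Hausdorff space and let $\mathcal Y,\mathcal W$ be real Hilbert spaces, not necessarily separable. (Complex spaces are covered by taking the real part of the inner product.) We write $\mathcal L(\mathcal Y,\mathcal W)$ for the bounded operators from $\mathcal Y$ to $\mathcal W$. A multi-task kernel $K:\mathcal X\times\mathcal X\to\mathcal L(\mathcal Y,\mathcal Y)$ has the *feature representation* $\Phi:\mathcal X\to\mathcal L(\mathcal Y,\mathcal W)$ if

$$K(x,t)=\Phi^*(x)\Phi(t),\qquad x,t\in\mathcal X. \tag{1}$$

We assume that $K$ is continuous in the operator norm. Then so is $\Phi$, since $\|\Phi(x)-\Phi(t)\|^2=\|K(x,x)-K(x,t)-K(t,x)+K(t,t)\|$.

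For a compact set $\mathcal Z\subseteq\mathcal X$, let $\mathcal C(\mathcal Z,\mathcal Y)$ be the space of continuous functions from $\mathcal Z$ to $\mathcal Y$, with norm $\|f\|_\infty=\sup_{x\in\mathcal Z}\|f(x)\|$. Writing $K_xy:=K(\cdot,x)y$, we wish to compare its closed subspaces

$$\mathcal C_K(\mathcal Z,\mathcal Y):=\overline{\operatorname{span}}\{K_xy:x\in\mathcal Z,\ y\in\mathcal Y\},\qquad \mathcal C_\Phi(\mathcal Z,\mathcal Y):=\overline{\{\Phi^*(\cdot)w:w\in\mathcal W\}}.$$

The kernel is universal if $\mathcal C_K(\mathcal Z,\mathcal Y)=\mathcal C(\mathcal Z,\mathcal Y)$ for all compact $\mathcal Z$.

By compactness, $\|\Phi(x)\|\le\kappa$ on $\mathcal Z$ for some $\kappa>0$. Dividing $\Phi$ by $\kappa$ and $K$ by $\kappa^2$ changes neither subspace, so we assume that

$$\|\Phi(x)\|\le1,\qquad x\in\mathcal Z. \tag{2}$$

**Definition 1** *The* correction procedure *for a target $f\in\mathcal C(\mathcal Z,\mathcal Y)$ and a tolerance $\varepsilon>0$ starts from $g_0:=0$. At step $m\ge1$ it stops if $\|f-g_{m-1}\|_\infty\le\varepsilon$. Otherwise, it picks any $x_m\in\mathcal Z$ at which the error has norm greater than $\varepsilon$, and sets*

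$$y_m:=f(x_m)-g_{m-1}(x_m),\qquad g_m:=g_{m-1}+K_{x_m}y_m.$$

Thus $g_m$ is a sum of $m$ sections and, by equation (1),

$$g_m=\Phi^*(\cdot)v_m,\qquad\text{where}\quad v_m:=\sum_{j=1}^m\Phi(x_j)y_j. \tag{3}$$

## 3. Approximation of Features by Sections

The following is Theorem 4 of Caponnetto et al. (2008).

**Theorem 2** *Let $\Phi$ be a feature representation of a continuous multi-task kernel $K$, and let $\mathcal Z\subseteq\mathcal X$ be compact. Then $\mathcal C_K(\mathcal Z,\mathcal Y)=\mathcal C_\Phi(\mathcal Z,\mathcal Y)$.*

**Proof** Since $K_xy=\Phi^*(\cdot)\Phi(x)y$, the first space is contained in the second. Conversely, let $w\in\mathcal W$ and $\varepsilon>0$, and run the procedure with target $f=\Phi^*(\cdot)w$. By (3) we have $y_m=\Phi^*(x_m)(w-v_{m-1})$. Hence, by (2), every correction satisfies

$$\|w-v_m\|^2=\|w-v_{m-1}\|^2-2\|y_m\|^2+\|\Phi(x_m)y_m\|^2\le\|w-v_{m-1}\|^2-\varepsilon^2. \tag{4}$$

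So the procedure stops after at most $\|w\|^2/\varepsilon^2$ corrections, with a sum of sections within $\varepsilon$ of $f$. Therefore the closed space $\mathcal C_K(\mathcal Z,\mathcal Y)$ contains every such $f$, and so contains $\mathcal C_\Phi(\mathcal Z,\mathcal Y)$. ■

Undoing the normalization, we have proved more than was stated: $\Phi^*(\cdot)w$ is uniformly within $\varepsilon$ of a sum of at most

$$\frac{\|w\|^2}{\varepsilon^2}\,\sup_{x\in\mathcal Z}\|K(x,x)\| \tag{5}$$

sections centered in $\mathcal Z$, whatever the dimensions of $\mathcal Y$ and $\mathcal W$.

For comparison, here is the earlier argument in its most economical form. Let $\mathcal V$ be the span of the vectors $\Phi(x)y$ with $x\in\mathcal Z$, $y\in\mathcal Y$. The projection theorem gives $\mathcal W=\overline{\mathcal V}\oplus\mathcal V^\perp$. One checks that the map $w\mapsto\Phi^*(\cdot)w$ vanishes on $\mathcal V^\perp$, and that it is continuous, so that it sends $\overline{\mathcal V}$ into $\mathcal C_K(\mathcal Z,\mathcal Y)$.

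This too is brief, but it leaves the construction of the approximation to the projection theorem. The usual proof of that theorem takes a minimizing sequence, shows by the parallelogram law that it is Cauchy, obtains a limit by completeness, and finally expands a square to get orthogonality. The proof of Theorem 2 keeps only the expansion of the square. It never takes a limit in $\mathcal W$, and it applies word for word to incomplete inner product spaces, provided that the adjoints in (1) exist.

## 4. Vector Measures and Universality

We now apply the procedure to an arbitrary continuous target, in order to obtain the measure criteria as well.

Let $\mathcal M(\mathcal Z,\mathcal Y)$ be the space of countably additive $\mathcal Y$-valued Borel measures $\mu$ on $\mathcal Z$ whose variation $|\mu|$ is finite and regular. For a simple Borel function $h=\sum_j\chi_{E_j}a_j$, with $a_j\in\mathcal Y$, one puts $\int(h,d\mu):=\sum_j(a_j,\mu(E_j))$. This is bounded in absolute value by $\|h\|_\infty|\mu|(\mathcal Z)$. The integral and the bound extend to uniform limits of simple functions, which include all continuous functions because these have compact range.

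We say that $\mu$ *annihilates* $h$ if $\int(h,d\mu)=0$. Let $K(\mathcal Z)^\perp$ be the set of $\mu\in\mathcal M(\mathcal Z,\mathcal Y)$ which annihilate all $K_ty$ with $t\in\mathcal Z$, $y\in\mathcal Y$. Let $\Phi(\mathcal Z)^\perp$ be the set of those which annihilate all $\Phi^*(\cdot)w$ with $w\in\mathcal W$. By the weak definition of the integrals involved, these conditions mean, respectively, that

$$\int_{\mathcal Z}K(t,x)(d\mu(x))=0\quad\text{for all }t\in\mathcal Z,\qquad\text{and}\qquad\int_{\mathcal Z}\Phi(x)(d\mu(x))=0.$$

Neither condition is affected by the normalization (2).

We use three textbook facts.

- **(a)** There is a linear functional $\operatorname{Lim}$ on bounded real sequences whose value always lies between the lower and upper limits. The limit along a free ultrafilter is one. This step is not constructive.
- **(b)** A positive linear functional on the scalar space $\mathcal C(\mathcal Z)$ is integration against a finite regular Borel measure. A finite regular signed Borel measure which integrates all of $\mathcal C(\mathcal Z)$ to zero is zero (Folland, 1999, Chapter 7).
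- **(c)** A bounded linear functional on a subspace of a Hilbert space is the inner product with a vector of the same norm. We apply this in the Hilbert space $L^2(\nu,\mathcal Y)$ of strongly measurable, square integrable functions.

**Lemma 3** *If the correction procedure for $f$ and $\varepsilon$ runs forever, then some $\mu\in\Phi(\mathcal Z)^\perp$ satisfies $\int(f,d\mu)\ge\varepsilon/2$.*

**Proof** We expand $\|v_m\|^2$ in place of $\|w-v_m\|^2$. Since $\Phi^*(x_m)v_{m-1}=f(x_m)-y_m$, inequality (2) gives

$$\|v_m\|^2\le\|v_{m-1}\|^2+2(f(x_m),y_m)-\|y_m\|^2.$$

Put $s_m:=\sum_{j=1}^m\|y_j\|>m\varepsilon$. Summing, and using $\|y_j\|^2\ge\varepsilon\|y_j\|$, we obtain

$$\|v_m\|^2+\varepsilon s_m\le2\sum_{j=1}^m(f(x_j),y_j)\le2\|f\|_\infty s_m. \tag{6}$$

Now average the corrections. For $h\in\mathcal C(\mathcal Z,\mathcal Y)$ and $\varphi\in\mathcal C(\mathcal Z)$, define

$$L(h):=\operatorname*{Lim}_m\frac1{s_m}\sum_{j=1}^m(h(x_j),y_j),\qquad P(\varphi):=\operatorname*{Lim}_m\frac1{s_m}\sum_{j=1}^m\varphi(x_j)\|y_j\|.$$

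The two sequences are bounded by $\|h\|_\infty$ and $\|\varphi\|_\infty$. Inequality (6) shows that $L(f)\ge\varepsilon/2$. It also shows that $\|v_m\|/s_m\to0$, so that $L(\Phi^*(\cdot)w)=\operatorname{Lim}_m(w,v_m)/s_m=0$ for every $w\in\mathcal W$.

It remains to write $L$ as an integral. By (b), $P$ is given by a regular probability measure $\nu$. Comparing the two averages term by term, we get

$$|L(h)|\le P(\|h(\cdot)\|)=\int\|h\|\,d\nu\le\|h\|_{L^2(\nu,\mathcal Y)}.$$

By (c), $L(h)=\int(h,u)\,d\nu$ for some $u$ in the unit ball of $L^2(\nu,\mathcal Y)$. The vector measure $\mu(E):=\int_Eu\,d\nu$ satisfies $|\mu|(E)\le\int_E\|u\|\,d\nu\le\nu(E)^{1/2}$, so its variation is finite and regular. Finally, $\int(h,d\mu)=\int(h,u)\,d\nu$ holds for simple $h$, and hence for continuous $h$. Thus $\mu$ represents $L$. ■

Dominating a vector functional by a positive one is a standard device (see e.g. Evans and Gariepy, 1992, Section 1.8). The saving here is that the positive functional comes for free: it records where the corrections were made.

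We can now deduce Theorem 11 of Caponnetto et al. (2008).

**Theorem 4** *Under the hypotheses of Theorem 2, each of the following conditions implies the others.*

1. $\mathcal C_K(\mathcal Z,\mathcal Y)=\mathcal C(\mathcal Z,\mathcal Y)$.
2. $\mathcal C_\Phi(\mathcal Z,\mathcal Y)=\mathcal C(\mathcal Z,\mathcal Y)$.
3. $K(\mathcal Z)^\perp=\{0\}$.
4. $\Phi(\mathcal Z)^\perp=\{0\}$.

**Proof** A measure annihilates a set exactly when it annihilates its closed span. So Theorem 2 shows that 1 is equivalent to 2, and 3 to 4.

If 4 holds, then by Lemma 3 the procedure stops for every target and every tolerance, which gives 1.

If 1 holds, then any $\mu\in K(\mathcal Z)^\perp$ annihilates $\varphi(\cdot)y$ for all $\varphi\in\mathcal C(\mathcal Z)$ and $y\in\mathcal Y$. The scalar measure $(y,\mu(\cdot))$ is regular, being dominated by $\|y\|\,|\mu|$, so it vanishes by (b). As $y$ is arbitrary, $\mu=0$, which gives 3. ■

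The theorem remains true if regularity is dropped from the definition of $\mathcal M(\mathcal Z,\mathcal Y)$. Only the last implication needs comment, and we may suppose that $\mathcal Y\ne\{0\}$. Under condition 1 the functions $\Phi^*(\cdot)w$ separate the points of $\mathcal Z$, so $\Phi$ is a continuous injection of $\mathcal Z$ into a metric space. The compact space $\mathcal Z$ is then metrizable, and all finite Borel measures on it are regular.

## 5. Examples

Our first example shows that the bound (5) cannot be multiplied by any constant less than one, however the sections are chosen.

**Example 1** *Let $\mathcal Z=\{1,\dots,n\}$, $\mathcal Y=\mathbb R$, $\mathcal W=\mathbb R^n$ and $\Phi(p)y=ye_p$, where $e_p$ is the $p$-th coordinate vector. Take $w=(1,\dots,1)$.*

The target $\Phi^*(\cdot)w$ is the constant $1$, and each section vanishes away from its center. For any $\varepsilon<1$ we therefore need $n$ sections. The bound (5) equals $n/\varepsilon^2$, which tends to $n$ as $\varepsilon\to1$.

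The second example shows how an annihilating measure arises.

**Example 2** *Let $\mathcal Z=\{1,2\}$, $\mathcal Y=\mathcal W=\mathbb R$ and $\Phi\equiv1$. Take $f(1)=1$, $f(2)=-1$ and $\varepsilon<1$.*

All sections are constant. Starting from $x_1=1$, the procedure alternates between the two points, with corrections $1,-2,2,-2,\dots$. The construction in Lemma 3 returns $\mu=\frac12(\delta_1-\delta_2)$, which annihilates the constants but not $f$.

## 6. Conclusion

The equality of the spaces generated by a multi-task kernel and by its features follows from inequality (4) alone: each correction lowers a nonnegative quantity by a fixed amount. For a general continuous target, the same procedure either reaches the prescribed accuracy or yields a vector measure which shows that the kernel is not universal. The procedure uses only values of the kernel and of the target. The features enter only in its analysis.
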